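# The Cost of Grouping in Cascading Contextual Assortment Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cascading contextual assortment bandit, an agent selects $KM$ items and groups them into $K$ assortments of size $M$. We determine the cost of learning the grouping alone. We assume $d$-dimensional features and parameter in the unit ball, $K,M,d\ge2$, and a horizon $T\ge d^3$ larger than an absolute constant. When the items to display are known, we find the minimax regret in log no-click probability up to universal constants. This gives the usual regret up to a factor depending only on $K$. For $K\ge3$, the rate passes through four regimes, growing like $T$, $\sqrt T$, $T^{2/3}$ and again $\sqrt T$, up to logarithms. For $K=2$, only the first two occur. The lower bound persists when further items, worse by a constant margin, are available. Hence an item gap does not yield logarithmic regret in this model.

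## 1 Introduction

Recommender systems often display items in rows that a user inspects one after another. Choi, Udwani and Oh [1] modeled this interaction as the *cascading contextual assortment bandit*. Each of $K$ rows holds $M$ items, choices within a row follow the multinomial logit (MNL) model, and the round ends at the first click. They gave an $\tilde{\mathcal O}(d\sqrt T)$ regret bound, but no lower bound.

Later work sharpened the bounds for the two parent models, cascading bandits ($M=1$) [2] and assortment bandits ($K=1$) [3]. In both, the click probability depends only on which items are shown. An agent that knows the best items has zero regret, and in the non-contextual versions a gap below those items gives logarithmic regret [4; 5].

The combined model contains a decision that neither parent has: which items should share a row. The best grouping balances the total attractions of the rows, and these attractions are unknown. This leads to our question.

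*How much can the regret bound improve once the agent knows which items to display?*

Table 1: Leading terms of regret bounds. $N$ is the number of items and $\bar p<1$ is the no-click parameter of [2].

| Source | Setting | Bound | Regret when $N=KM$ |
|---|---|---|---|
| [2] | $M=1$ | $\tilde{\mathcal O}(\min\{K\bar p^{K-1},1\}d\sqrt T)$ | $0$ |
| [3] | $K=1$ | $\tilde{\mathcal O}(d\sqrt{T/M})$ | $0$ |
| [1] | all $K,M$ | $\tilde{\mathcal O}(d\sqrt T)$ | not determined |
| Theorem 4.2 | fixed $K,M\ge2$; large $T\ge d^3$ | — | $\Theta(\sqrt{dT\log T})$ |

Under the conditions in the abstract, we prove the following.

- We give matching upper and lower bounds on the log-regret of grouping in all of $K,M,d,T$, including logarithmic factors (Theorem 4.2).
- For $T\le M^2d\log T$, a policy that ignores all feedback is minimax optimal up to a constant.
- For $K\ge3$ and $M\ge4$, we construct instances in which every efficient comparison between rows requires a suboptimal grouping. This produces the $T^{2/3}$ regime, which we show is absent for $K=2$.
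- For any $N>KM$ with a known gap $\Delta\le1/4$ below the best $KM$ items, the same rate holds up to an additive term polylogarithmic in $T$ (Theorem 5.1).

## 2 Preliminaries

### 2.1 Notation

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote such constants. For $v\in\mathbb R^N$ and $A\subseteq[N]$, write $v(A)=\sum_{i\in A}v_i$. Let $\operatorname{mean}_A(v)$ and $\operatorname{Var}_A(v)$ be the mean and variance under the uniform distribution on $A$.

### 2.2 The Grouping Problem

In round $t$ the agent sees features $x_{ti}\in\mathbb R^d$, $i\in[N]$. Item $i$ has utility $x_{ti}^\top\theta^*$ and attraction $a_{ti}=\exp(x_{ti}^\top\theta^*)$, where $\theta^*$ is unknown. The agent offers a cascade $S_t=(A_{t1},\dots,A_{tK})$ of pairwise disjoint rows of size $M$.

On reaching row $A$, the user clicks $i\in A$ with probability $a_{ti}/(1+a_t(A))$ and otherwise moves on. The agent observes the clicked item, if any. The no-click probability is
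$$q(S,a)=\prod_{k=1}^K\bigl(1+a(A_k)\bigr)^{-1}.$$
The *grouping problem* is the case $N=KM$. Since $q$ decreases in each displayed attraction, this models an agent that has been handed the best $KM$ items.

### 2.3 Regret and Log-Regret

Let $q^*(a)=\min_Sq(S,a)$ and $\ell(S,a)=\log\bigl(q(S,a)/q^*(a)\bigr)$. The regret and log-regret are
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E\bigl[q(S_t,a_t)-q^*(a_t)\bigr],\qquad \mathcal L(T)=\sum_{t=1}^T\mathbb E\,\ell(S_t,a_t).$$
Under Assumption 4.1 below, attractions lie in $[1/e,e]$. Thus $\ell\le2K$, and $q^*\ell\le q-q^*\le q\ell$ gives
$$(1+eM)^{-K}\mathcal L(T)\le\mathcal R(T)\le(1+M/e)^{-K}\mathcal L(T).\tag{1}$$

Our $\mathcal R$ is the $\alpha$-regret of [1] with $\alpha=1$. Their greedy guarantee $\alpha=1/2$ cannot distinguish groupings. If $W=a([N])$, every grouping has click probability between $W/(1+W)$ and $\min\{W,1\}$, and these differ by a factor of at most two.

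### 2.4 Imbalance and Information

For $N=KM$, define
$$Z(a)=1+\frac{a([N])}K,\qquad z_k(S,a)=\frac{1+a(A_k)}{Z(a)}-1,\qquad \Phi(S,a)=\sum_k\psi(z_k),$$
where $\psi(z)=z-\log(1+z)$. We have $Z(a)\asymp M$, $\sum_kz_k=0$ and $1+z_k\in[e^{-2},e^2]$. On this range $\psi''\asymp1$. Dealing the sorted items cyclically makes all row sums agree within $e$. Therefore
$$\ell(S,a)=\Phi(S,a)-\min_{S'}\Phi(S',a),\qquad \Phi\asymp\|z\|_2^2,\qquad \min_S\Phi\lesssim K/M^2.\tag{2}$$

The information in a choice from row $A$ about a utility error $\delta\in\mathbb R^N$ will be measured by
$$Q_A(\delta)=\operatorname{Var}_A(\delta)+\operatorname{mean}_A(\delta)^2/M .$$
An error shared by a whole row changes its total attraction the most, yet its contribution to $Q_A$ is discounted by $1/M$. This tension drives our results.

## 3 Algorithms

Throughout, put $D=d\log T$ and $s=M\sqrt{D/T}$. In this section $N=KM$.

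### 3.1 Balancing Without Feedback

For short horizons we use a random partition that is well balanced for every parameter.

**Lemma 3.1.** *For any features in the unit ball, there is a distribution over cascades, depending only on the features, such that $\mathbb E\,\Phi(S,a)\lesssim K/M^2$ for every $\|\theta^*\|_2\le1$.*

### 3.2 Tempered Likelihood Estimation

Let $\Theta$ be a $1/T$-net in the unit ball, with $|\Theta|\le(3T)^d$. Let $y_t$ be the outcome in the first row and $P_{t,\theta}$ its distribution under $\theta$. Define $\hat\theta_t$ as the mean of the distribution on $\Theta$ proportional to $\prod_{\tau<t}P_{\tau,\theta}(y_\tau)^{1/2}$. Put $\hat a_{ti}=\exp(x_{ti}^\top\hat\theta_t)$ and $\delta_{ti}=\log(a_{ti}/\hat a_{ti})$.

**Lemma 3.2.** *Under Assumption 4.1, every policy satisfies $\sum_t\mathbb E\,Q_{A_{t1}}(\delta_t)\lesssim D$.*

### 3.3 Row Mixing

**Algorithm 1** `MIX`$(\varepsilon)$. In each round:

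1. Find an optimal cascade for $\hat a_t$ and order its rows uniformly at random.
2. With probability $\varepsilon$, *mix* the first two rows. Sort their $2M$ items by $\hat a_t$, pair consecutive items, and split each pair between the two rows by an independent fair coin.
3. Offer the cascade and update $\hat\theta_t$.

For $K=2$ we use a more selective mixing rule, given in Appendix D.

## 4 Regret Analysis

### 4.1 Regularity Condition

**Assumption 4.1.** $\|\theta^*\|_2\le1$, and $\|x_{ti}\|_2\le1$ for all $t,i$.

This is the boundedness condition of [1]. We need no separate curvature assumption. Our upper bounds allow features that depend on the past, while our lower bounds use feature sequences fixed in advance.

### 4.2 Minimax Regret of Grouping

Define
$$\rho=\begin{cases}\min\{1,s\},&K=2,\\ \min\bigl\{1,\ \max\{s,(s^2/K)^{1/3}\},\ s\sqrt M\bigr\},&K\ge3.\end{cases}$$

**Theorem 4.2.** *There is an absolute constant $T_0$ such that, for $K,M,d\ge2$, $N=KM$ and $T\ge\max\{d^3,T_0\}$,*
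$$\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathcal L(T)\asymp\frac{K}{M^2}\,\rho T,$$
*where the supremum is over instances satisfying Assumption 4.1. By (1), the minimax value of $\mathcal R(T)$ is $M^{-K-2}\rho T$ up to factors depending only on $K$.*

**Discussion of Theorem 4.2.** For $K\ge3$ the theorem reads as follows.

| Horizon | Minimax log-regret | Policy attaining it |
|---|---|---|
| $T\le M^2D$ | $KT/M^2$ | ignore feedback |
| $M^2D\le T\le K^2M^2D$ | $(K/M)\sqrt{DT}$ | always mix |
| $K^2M^2D\le T\le K^2M^5D$ | $(K^2D/M^4)^{1/3}\,T^{2/3}$ | mix occasionally |
| $T\ge K^2M^5D$ | $K\sqrt{DT/M}$ | never mix |

For $K=2$, the second rate holds for all $T\ge M^2D$. At long horizons, adding a third row therefore multiplies the minimax log-regret by order $\sqrt M$.

For fixed $K$ and $M$, the minimax regret is $\Theta(\sqrt{dT\log T})$. Knowing the best items thus improves the factor $d$ in the bound of [1] to $\sqrt d$, and cannot improve the exponent of $T$.

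### 4.3 Proof Outline

The lower bound for $K\ge3$ rests on the identities
$$2+9+10=4+5+12,\qquad 2^2+9^2+10^2=4^2+5^2+12^2.$$
We build two competing groupings whose rows have these loads. They nearly tie, and the winner depends on a common shift in the utilities of the items that fill the middle row. In both groupings the three rows are strictly ordered in the same way. Consequently, exchanging these filler items between rows is costly whichever grouping wins.

**Lemma 4.3 (Hard instance).** *There is a universal $c_0\in(0,1/8]$ with the following property. For $K,M\ge2$ and $N=KM$, there are $a^\circ\in[1,5/4]^N$, $U\subseteq[N]$, and functions $\xi,\mu$ from cascades to $[0,1]$. With $a^u_i=a_i^\circ e^{u\mathbb 1\{i\in U\}}$, for all $|u|,|u'|\le c_0/M$ and all $S$:*

1. *$M^2\ell(S,a^u)\gtrsim KM|u|\,\bigl(|\xi(S)-\mathbb 1\{u>0\}|-\tfrac18\bigr)_+$.*
2. *The KL divergence between the feedback on $S$ under $a^u$ and $a^{u'}$ is $\lesssim(u-u')^2(\mu(S)+1/M)$.*
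3. *If $K\ge3$ and $M\ge4$, then $M^2\ell(S,a^u)\gtrsim\mu(S)$.*

Here $\xi$ records which grouping the agent favors, and $\mu$ measures mixing. For the upper bound, fix $a,\hat a\in[1/e,e]^N$. Let $\delta_i=\log(a_i/\hat a_i)$ have mean $\bar\delta$ and variance $V$ over $[N]$, and put $r^2=M^2V+\bar\delta^2$.

**Lemma 4.4 (Mixing).** *One round of `MIX`$(\varepsilon)$ with estimate $\hat a$ satisfies*
$$M^2\,\mathbb E\,\ell(S,a)\lesssim\varepsilon+K(r+r^2),\qquad \mathbb E\,Q_{A_1}(\delta)\gtrsim(\varepsilon+1/M)\,r^2/M^2.$$

Combining this with Lemma 3.2 and tuning $\varepsilon$ gives the last three regimes. Appendices B–D contain the full proof.

## 5 Instances with an Item Gap

Call an instance *$\Delta$-separated* if, in every round, the $KM$-th largest utility exceeds the next by at least $\Delta$.

**Theorem 5.1.** *Let $K,M,d,T$ be as in Theorem 4.2, let $N>KM$, and let $\Delta\in(0,1/4]$ be known. Over $\Delta$-separated instances satisfying Assumption 4.1,*
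$$\frac K{M^2}\rho T\ \lesssim\ \inf\sup\mathcal L(T)\ \lesssim\ \frac K{M^2}\rho T+\frac{KMD^2}{\Delta^2}.$$

**Discussion of Theorem 5.1.** With the other parameters fixed, selection costs $\mathcal O(\log^2T)$ and grouping costs $\Theta(\sqrt{T\log T})$. The lower bound holds even if the best $KM$ items are the same in every round and are revealed to the agent.

## A Further Discussion of Related Work

The closest results are [1; 2; 3]. Lower bounds for the parent models concern the selection of items, so they do not apply to grouping. Offline hardness of arranging items into sequential assortments is due to [6] and was adapted to fixed row sizes in [1]. Our lower bound is statistical and holds with unlimited computation. We take from [1] the idea of reordering rows freely to obtain feedback.

Costly information is a familiar source of $T^{2/3}$ regret, as in partial monitoring and sparse linear bandits [7]. Our contribution is to exhibit it in MNL grouping and to locate its exact range. The construction uses a Prouhet–Tarry–Escott identity, a standard digit encoding, and dual prices for a configuration linear program. The use of geometric scales to gain $\sqrt{\log T}$ follows [8].

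Lemma 3.1 applies [9] to a kernel embedding, in the spirit of [10; 11]. Lemma 3.2 is a standard tempered likelihood argument [12]. Reductions from bandits to online regression appear in [13] and, for MNL, in [14]. Appendix D combines inverse-gap exploration, as in [13], with a Steinitz-type decomposition, as in [15].

## B Proof of Theorem 4.2: Lower Bound

Both constructions below write $1+a(A)$ as a fixed multiple of $Z+y(A)$, where $Z\asymp M$ and $\sum_ky(A_k)$ does not depend on $S$. We call $y(A)$ the *load*. With $F(y)=Z^2\psi(y/Z)$,
$$Z^2\ell(S,a)=\sum_kF(y(A_k))-\min_{S'}\sum_kF(y(A'_k)).\tag{3}$$
Note that $F(0)=0$, $F'(y)=y/(1+y/Z)$ and $F''(y)=(1+y/Z)^{-2}$.

### B.1 Proof of Lemma 4.3 for $K\ge3$, $M\ge4$

**A code for lines.** The grid $[3]^2$ has horizontal lines $\mathsf H_1,\mathsf H_2,\mathsf H_3$ and vertical lines $\mathsf V_1,\mathsf V_2,\mathsf V_3$. List the permutations of $[3]$ as $\pi_0,\dots,\pi_5$ and set
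$$g_{ij}=4^7+\sum_{l:\,\pi_l(i)=j}4^l,\qquad g^*=3\cdot4^7+\sum_{l=0}^54^l.$$
Every permutation meets every line once, so each line has $g$-sum $g^*$.

Conversely, a multiset of cells with sum $g^*$ has exactly three elements. There are then no carries in base 4, so each permutation meets it exactly once. Its cells are therefore distinct and pairwise on a common line, so they form a line. It follows that any other multiset of $n$ cells satisfies
$$|g\text{-sum}-g^*|\ge\max\{1,n-3\}\ge(n+1)/5.\tag{4}$$

**Items.** Let $G=\lfloor K/3\rfloor$, $G_1=K-2G$, $G_2=G_3=G$, $m=M-3$, and
$$(o_{ij})=\begin{pmatrix}0&0&0\\2&4&2\\0&0&10\end{pmatrix}.$$
Let $C_0\ge100$ be an absolute constant, fixed below. There are two kinds of items:

- For each cell $(i,j)$, there are $G_i$ *keys* of size $C_0g_{ij}+o_{ij}$.
- For each $i\in[3]$, there are $G_im$ *fillers of type $i$*, of size $b_i/m$. Here $(b_1,b_2,b_3)=(2,b,0)$ and $|b-1|\le0.05$.

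This gives $KM$ items. An item of size $y$ has attraction $1+\eta y\in[1,5/4]$, where $\eta=1/(4^9C_0)$. Let $y(A)$ be the total size of $A$ minus $C_0g^*$. Then (3) holds with $Z=(1+M)/\eta+C_0g^*>10^6$. Every row has $1+y(A)/Z\le5/4$, so $F(y(A))\ge y(A)^2/4$. Also $|F'(y)-y|\le10^{-3}$ on $[0,12]$.

A *pure* row consists of the keys of $\mathsf H_i$ or $\mathsf V_i$ and $m$ fillers of type $i$. The horizontal pure rows have loads $2,\ 8+b,\ 10$. The vertical ones have loads $4,\ 4+b,\ 12$. Let $S^{\mathsf H}$ use $G_i$ pure rows $\mathsf H_i$ for each $i$. Let $S^{\mathsf V}$ use $G$ pure rows $\mathsf V_i$ for each $i$, together with $K-3G$ pure rows $\mathsf H_1$.

**The tie.** Put
$$\Gamma(b)=F(4)+F(4+b)+F(12)-F(2)-F(8+b)-F(10).$$
If $F(y)$ were $y^2/2$, this would equal $4-4b$. Hence $|\Gamma(1)|\le0.036$ and $|\Gamma'+4|\le0.002$, so $\Gamma$ has a root $b^\circ$ within $0.01$ of $1$.

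Let $a^\circ$ be the attractions at $b^\circ$, and let $U$ be the fillers of type 2. The vector $a^u$ corresponds to $b-b^\circ=(m/\eta+b^\circ)(e^u-1)$. For small enough $c_0$, we get $|b-1|\le0.05$ and $|\Gamma|\le1$. Moreover $|\Gamma|\asymp M|u|$, and $\Gamma$ has the sign of $-u$.

**Prices.** Give the three filler types the prices
$$p_3=0,\qquad p_2=9.5\,b/m,\qquad p_1=p_2+4.5\,(2-b)/m.$$
The *slack* of a row is $F(y(A))$ minus the total price of its items. We price the keys so that pure $\mathsf V_2$ has slack $\Gamma_+$, pure $\mathsf H_2$ has slack $(-\Gamma)_+$, and the other pure rows have slack zero.

These conditions prescribe horizontal sums $h_i$ and vertical sums $v_j$ of the key prices. By the definition of $\Gamma$, both families have the same total $\Sigma$. Thus $p_{ij}=(h_i+v_j)/3-\Sigma/9$ works. A row with $n$ keys has total price at most $C_1(n+1)$, where $C_1$ does not depend on $C_0$. We now bound the slack of an arbitrary row.

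*Case 1: its $n$ keys do not form a line.* The fillers have total size at most $2M/m\le8$. By (4), $|y(A)|\ge(C_0/5-10)(n+1)$. Fix $C_0$ so that $(C_0/5-10)^2/4\ge C_1+1$. The slack is then at least $n+1$. Set $\mu(A)=1$.

*Case 2: its keys form $\mathsf H_i$ or $\mathsf V_i$.* Let $y^\circ$ be the load of the corresponding pure row. By convexity, the slack exceeds that of the pure row by at least
$$\sum_{\text{fillers in }A}\Bigl[F'(y^\circ)\frac{b_j-b_i}m-(p_j-p_i)\Bigr],$$
where $j$ is the filler's type. The slope $F'(y^\circ)$ is at most $4$ for $i=1$, lies in $[4.9,9.1]$ for $i=2$, and is at least $9.9$ for $i=3$. Comparing with the price slopes $4.5$ and $9.5$, each term with $j\ne i$ is at least $0.4\cdot0.95/m\ge1/(3m)$. Let $\mu(A)$ be the fraction of fillers with $j\ne i$.

**Properties 1 and 3.** All slacks are nonnegative, and one of $S^{\mathsf H},S^{\mathsf V}$ has total slack zero. All cascades have the same total price. By (3), $Z^2\ell(S,a^u)$ therefore equals the total slack of $S$. Property 3 follows with $\mu(S)=\max_k\mu(A_k)$.

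Let $\xi(S)$ be the fraction of the $G$ keys of cell $(2,2)$ that lie in rows whose keys form $\mathsf V_2$. If $u<0$, these rows contribute at least $G\xi\Gamma$. If $u>0$, every other $(2,2)$ key lies in an $\mathsf H_2$ row or a Case 1 row, and these rows contribute at least $G(1-\xi)|\Gamma|$. This proves Property 1.

**Property 2.** In a fixed row, let $X$ indicate a click in $U$. Changing $u$ exponentially tilts the choice distribution by $X$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the KL divergence in this row is
$$\log\mathbb E_u\,e^{(u'-u)(X-\mathbb E_uX)}\le(u-u')^2\operatorname{Var}_u(X).\tag{5}$$
Each outcome has probability $\mathcal O(1/M)$. In Case 2, either $U$ or its complement contains at most $4+\mu(A)m$ outcomes. So in both cases $\operatorname{Var}_u(X)\lesssim\mu(A)+1/M$. Row $k$ is reached with probability at most $(1+M/e)^{1-k}$, and the chain rule completes the proof. ∎

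### B.2 Proof of Lemma 4.3 for $K=2$ or $M\le3$

Take $\mu\equiv1$, so Property 2 follows from (5) and the chain rule. Let $G=\lfloor K/2\rfloor$ *heavy* items have attraction $5/4$. All other items have base attraction $1$, and $G(M-1)$ of them form $U$.

Suppose row $k$ contains $n_k$ heavy items and $(M-1)m_k$ items of $U$. Then (3) holds with $Z=M+1$ and $y(A_k)=n_k/4+\tau m_k$, where $\tau=(M-1)(e^u-1)$. Put $\xi=1-G^{-1}\sum_kn_km_k$. This lies in $[0,1]$, because $m_k\le1$ whenever $n_k\ge1$.

Here $F''\asymp1$, so
$$F(n/4)\ge nF(1/4)+c(n-1)_+,\qquad |F'(n/4)-nF'(1/4)|\le C(n-1)_+.$$
Since $m_k\le2$, a Taylor expansion gives, for small enough $c_0$,
$$\sum_kF(y(A_k))\ge GF(1/4)+\tau F'(1/4)\,G(1-\xi)-CK\tau^2 .$$
This is an equality up to $\mathcal O(K\tau^2)$ when no row has two heavy items, and such cascades attain both $\xi=0$ and $\xi=1$. Hence
$$Z^2\ell\ge F'(1/4)\,G|\tau|\bigl(|\xi-\mathbb 1\{u>0\}|-C|\tau|\bigr).$$
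Taking $c_0$ small proves Property 1. ∎

### B.3 From the Hard Instance to Regret

**Instances.** Put $\lambda=c_1\rho/M$, with $c_1\le c_0/2$ small, and $J=\lfloor(\log T)/40\rfloor$. Divide time into blocks $(i,j)\in[d-1]\times[J]$, in lexicographic order, of length $n=\lfloor T/((d-1)J)\rfloor\asymp T/D$. They cover at least $T/2$ rounds. Any remaining rounds repeat the last features.

Let $e_0,\dots,e_{d-1}$ be the standard basis. For $\omega\in\{\pm1\}^{(d-1)\times J}$, define
$$\theta_{i,<j}=d^{-1/2}\sum_{l<j}\omega_{il}4^{-l},\qquad \theta^\omega=\tfrac12e_0+\sum_{i=1}^{d-1}\theta_{i,<J+1}\,e_i.$$
In block $(i,j)$, item $k$ has feature
$$2\log(a_k^\circ)\,e_0+\mathbb 1\{k\in U\}\,\lambda4^j\sqrt d\,\bigl(e_i-2\theta_{i,<j}\,e_0\bigr).$$

We have $\lambda\le\min\{1/M,\sqrt{MD/T}\}\le(D/T)^{1/3}$. As $T\ge d^3$, this gives $\lambda\sqrt d\le T^{-1/18}(\log T)^{1/3}$. Also $4^J\le T^{1/28}$, so $\lambda4^J\sqrt d\le1/4$ for $T\ge T_0$. Assumption 4.1 follows.

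The attractions in block $(i,j)$ are $a^u$ with $u=\lambda\sum_{l\ge j}\omega_{il}4^{j-l}$. This $u$ has sign $\omega_{ij}$ and magnitude in $[2\lambda/3,4\lambda/3]$.

**Information.** Fix a policy and draw $\omega$ uniformly. Let $\bar\mu\in[0,1]$ be the average of $\mathbb E\,\mu(S_t)$ over $\omega$ and the rounds in blocks.

Flipping $\omega_{ij}$ changes no feature up to the end of block $(i,j)$. In that period it changes $u$ only in blocks $(i,l)$ with $l\le j$, and there by $2\lambda4^{l-j}$. By Property 2, the KL divergence between the two histories up to that time is at most
$$C\lambda^2\sum_{l\le j}16^{l-j}\sum_{t\in\text{block }(i,l)}\bigl(\mathbb E_\omega\,\mu(S_t)+1/M\bigr).$$
Its average over $\omega,i,j$ is $\lesssim\lambda^2n(\bar\mu+1/M)$. By Pinsker's and Jensen's inequalities, the average total variation distance satisfies
$$\overline{\mathrm{TV}}\le Cc_1(\rho/s)\sqrt{\bar\mu+1/M}.$$

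**Case $\rho^2\bar\mu\le3s^2$.** Since also $\rho^2/M\le s^2$, a small $c_1$ gives $\overline{\mathrm{TV}}\le1/2$. Pairing each $\omega$ with its flip shows that the average of $\mathbb E|\xi(S_t)-\mathbb 1\{u>0\}|$ is at least $(1-\overline{\mathrm{TV}})/2\ge1/4$. Property 1 yields $M^2\mathcal L\gtrsim KM\lambda T\asymp K\rho T$, on average over $\omega$.

**Case $\rho^2\bar\mu>3s^2$.** Then $\rho>\sqrt3\,s$. By the definition of $\rho$, this forces $K\ge3$, $M\ge4$ and $\rho^3\le s^2/K$. Thus $\bar\mu\ge s^2/\rho^2\ge K\rho$. Property 3 yields $M^2\mathcal L\gtrsim\bar\mu T\ge K\rho T$, on average over $\omega$. ∎

## C Proof of Theorem 4.2: Upper Bound

### C.1 Proof of Lemma 3.1

We use Theorem 1.3 of [9] (arXiv numbering). Given vectors $v_i$ of norm at most one and $x_0\in[-1,1]^n$, it produces a random $x\in\{\pm1\}^n$ such that $Y=\sum_i(x_i-x_{0i})v_i$ satisfies $\mathbb Ee^{\langle w,Y\rangle}\le e^{20\|w\|^2}$ for all $w$.

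The map $\varphi(x)=\bigoplus_{n\ge0}x^{\otimes n}/\sqrt{n!}$ satisfies $\langle\varphi(x),\varphi(\theta)\rangle=e^{x^\top\theta}$, and $\|\varphi\|^2\le e$ on the unit ball. Apply the theorem to the vectors $\varphi(x_i)/\sqrt e$, in their finite-dimensional span, with $x_{0i}=2\alpha-1$. For any set $B$ of items and $\alpha\in(0,1)$, we obtain a random $B'\subseteq B$ with
$$\mathbb E\bigl(a(B')-\alpha\,a(B)\bigr)^2\lesssim1\qquad\text{for every }\|\theta^*\|_2\le1 .$$

Split $[N]$ recursively. A set responsible for $k$ rows is split with $\alpha=\lfloor k/2\rfloor/k$ into sets responsible for $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ rows. On passing to a child responsible for $k'$ rows, the attraction per row changes by $\mathcal O(1/k')$ in $L^2$. Since $k'\le2k/3$, these changes are summable along each path. So every final set satisfies $\mathbb E(a(B_k)-a([N])/K)^2\lesssim1$.

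The case $\theta^*=0$ gives $\mathbb E(|B_k|-M)^2\lesssim1$. Move surplus items into deficient sets. This changes $a(B_k)$ by at most $e\bigl||B_k|-M\bigr|$, and (2) finishes the proof. ∎

### C.2 Proof of Lemma 3.2

Let $h_t(\theta)=1-\sum_y\sqrt{P_{t,\theta}(y)P_{t,\theta^*}(y)}$ and $\delta_i(\theta)=x_{ti}^\top(\theta^*-\theta)$. The log-likelihood ratio of $\theta^*$ to $\theta$ is $\delta_i(\theta)-b$ at item $i$ and $-b$ at no click, for some $|b|\le2$. These ratios are bounded, and all probabilities are $\asymp1/M$. Therefore
$$h_t(\theta)\asymp\frac1M\Bigl[b^2+\sum_{i\in A_{t1}}(\delta_i(\theta)-b)^2\Bigr]\ge\tfrac12Q_{A_{t1}}(\delta(\theta)),\tag{6}$$
where the inequality follows by minimizing over $b$.

Put $\Lambda_t(\theta)=\prod_{\tau\le t}\bigl(P_{\tau,\theta}(y_\tau)/P_{\tau,\theta^*}(y_\tau)\bigr)^{1/2}$ and $W_t=\sum_{\theta\in\Theta}\Lambda_t(\theta)$. Given the past, the current features and $S_t$, the mean of $W_t/W_{t-1}$ is $1-\bar h_t$. Here $\bar h_t$ averages $h_t$ under the distribution of Section 3.2. Jensen's inequality gives $\sum_t\mathbb E\bar h_t\le\log|\Theta|-\mathbb E\log W_T$.

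Each log-probability is 2-Lipschitz in $\theta$, so the net point nearest to $\theta^*$ has $\Lambda_T\ge1/e$. Thus $\sum_t\mathbb E\bar h_t\lesssim D$. Apply (6) and the convexity of $Q_A$. ∎

### C.3 Proof of Lemma 4.4

**Regret.** Write $a=e^{\bar\delta}\hat a+\zeta$, so that $|\zeta_i|\lesssim|\delta_i-\bar\delta|$. For any cascade,
$$Z(a)z_k(S,a)=e^{\bar\delta}Z(\hat a)z_k(S,\hat a)+\bigl[\zeta(A_k)-\zeta([N])/K\bigr].$$
The bracketed vector has squared norm at most $M\|\zeta\|_2^2\lesssim KM^2V$. Also $e^{\bar\delta}Z(\hat a)/Z(a)=1+\mathcal O(|\bar\delta|+\sqrt V)$. Hence
$$\|z(S,a)-z(S,\hat a)\|_2\lesssim r\bigl(\|z(S,\hat a)\|_2+\sqrt K/M\bigr),$$
and the same holds with $a$ and $\hat a$ interchanged. Now use $|\psi(z')-\psi(z)|\lesssim|z||z'-z|+|z'-z|^2$. Whenever either $\Phi(S,a)$ or $\Phi(S,\hat a)$ is $\mathcal O(K/M^2)$, we obtain
$$|\Phi(S,a)-\Phi(S,\hat a)|\lesssim(r+r^2)K/M^2.\tag{7}$$

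After mixing, the first two rows have $\hat a$-sums within $e$ of each other. So $z_1,z_2$ are replaced by $\bar z\pm\mathcal O(1/M)$, where $\bar z$ is their mean. By convexity and $\psi''\lesssim1$, this increases $\Phi(\cdot,\hat a)$ by $\mathcal O(1/M^2)$ at most. By (2), we may apply (7) to both the offered cascade and the true optimum. This gives the first claim.

**Information.** Each item is in the first row with probability $1/K$, and $Q_A(\delta)\ge\operatorname{mean}_A(\delta^2)/M$. Thus $\mathbb EQ_{A_1}\ge(V+\bar\delta^2)/M$.

Now condition on mixing, and let $B$ be the union of the two rows. Recall that $\operatorname{Var}_A(\delta)=|A|^{-2}\sum_{\{i,j\}\subseteq A}(\delta_i-\delta_j)^2$. Any two items lie in $B$ with probability at least $2/K^2$, so $\mathbb E\operatorname{Var}_B(\delta)\ge V/2$.

Given $B$, the sum over all pairs in $B$ is $4M^2\operatorname{Var}_B(\delta)$. The $M$ pairs formed in Step 2 contribute at most $4M\operatorname{Var}_B(\delta)$. Every other pair lands in the first row with probability $1/4$. Hence $\mathbb E\operatorname{Var}_{A_1}(\delta)\ge(1-1/M)V/2\ge V/4$.

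Together these bounds give $\mathbb EQ_{A_1}\gtrsim(\varepsilon+1/M)V+\bar\delta^2/M$, which implies the second claim. ∎

### C.4 Choice of the Mixing Rate

If $\rho=1$, use Lemma 3.1 in every round. Suppose $\rho<1$ and $K\ge3$, and put $\bar r=s/\sqrt{\varepsilon+1/M}$. Lemmas 3.2 and 4.4 give $\sum_t\mathbb Er_t^2\lesssim T\bar r^2$. By Cauchy–Schwarz,
$$M^2\mathcal L(T)\lesssim\varepsilon T+KT(\bar r+\bar r^2).$$
Take $\varepsilon=0$ if $\rho=s\sqrt M$, and $\varepsilon=\min\{1,(Ks)^{2/3}\}$ otherwise. In both cases $\bar r\le\rho$ and $\varepsilon\le K\rho$, as required. The case $K=2$, $s<1$ remains.

## D Proof of Theorem 4.2: Two Rows

### D.1 The Policy

Fix a round. Encode a split by $\sigma\in\{\pm1\}^{2M}$ with $\sum_i\sigma_i=0$, oriented so that $I(\sigma)=\sum_i\sigma_i\hat a_i\ge0$. Let $\hat\sigma$ minimize $I$, and put $I_0=I(\hat\sigma)\le e$. Let $j(\sigma)$ count the items with $\hat\sigma_i=1$ and $\sigma_i=-1$. Define
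$$\gamma(\sigma)=I(\sigma)-I_0,\qquad \nu(\sigma)=\frac{\min\{j(\sigma),M-j(\sigma)\}}M,\qquad \pi(\sigma)=\min\{1,s/\gamma(\sigma)\},$$
with $\pi=1$ when $\gamma=0$.

Let $\sigma^\circ$ maximize $\nu\pi$ subject to $\gamma\le3$, and call the maximum $\phi$. Offer $\sigma^\circ$ with probability $\pi(\sigma^\circ)/2$ and $\hat\sigma$ otherwise, with the rows in random order.

**Lemma D.1.** *We have $\phi\ge s/9$. Moreover, $\phi+1/M\gtrsim I_0\,\pi(\sigma)\,j(\sigma)/M$ for every $\sigma$.*

*Proof.* Sort each row of $\hat\sigma$ in decreasing order and exchange the even-ranked items. The new imbalance is a difference of two alternating sums in $[0,e]$. This split has $\gamma\le3$ and $\nu\ge1/3$, which proves the first claim.

The second claim follows from the first if $\gamma(\sigma)\ge I_0/2$, and it is trivial if $I_0\le216/M$. Otherwise $\gamma(\sigma)\le3$, so the definition of $\phi$ settles the case $j(\sigma)\le M/2$.

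In the remaining case, write the move from $\hat\sigma$ to $\sigma$ as $j>M/2$ disjoint exchanges. Each changes $I$ by at most 6, and the changes sum to $\gamma=\gamma(\sigma)\in[0,3]$. Order them so that all partial sums lie in $[-6,6]$, by choosing a term of sign opposite to the current sum whenever possible.

Let $n=\lceil24/I_0\rceil$ and $L=\lfloor j/(2n)\rfloor\ge MI_0/216$. Among the partial sums at positions $0,L,\dots,nL$, two differ by at most $12/n\le I_0/2$. There are between $L$ and $M/2$ exchanges between these two positions, and their total change $y$ satisfies $|y|\le I_0/2$.

Performing only these exchanges gives imbalance $I_0+y>0$, so minimality of $I_0$ forces $y\ge0$. Performing only the others gives $I_0+\gamma-y>0$, which forces $y\le\gamma$. The first of these two splits therefore has $\pi\ge\pi(\sigma)$ and $\nu\ge I_0/216$. Hence $\phi\ge I_0\pi(\sigma)/216$. ∎

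### D.2 Regret Bound

**Information.** Write $\delta_i-\bar\delta=\beta\hat\sigma_i+w_i$, where $w$ has mean zero on each row of $\hat\sigma$. Let $v$ be the mean of $w_i^2$, so $V=\beta^2+v$. Let $\bar Q=\mathbb EQ_{A_1}(\delta)$, with the expectation over this round's randomization.

Offering $\hat\sigma$ gives $\bar Q\ge v/2$, and the random order gives $\bar Q\ge\beta^2/M$. Each row $A$ of $\sigma^\circ$ has $\operatorname{Var}_A(\hat\sigma)\ge2\nu(\sigma^\circ)$. So the average of $\operatorname{Var}_A(\delta)$ over its two rows is at least $\nu(\sigma^\circ)\beta^2-v$, and $\bar Q\ge(\phi\beta^2-v)/2$. Therefore
$$v+(\phi+1/M)\beta^2\lesssim\bar Q.\tag{8}$$
Put $B=s+M^2\bar Q/s$. Then $M\sqrt{\bar Q}\le B$, and $\phi\ge s/9$ gives $M^2V\lesssim B$. We show that $M^2\mathbb E\ell\lesssim B$.

**Reduction to imbalances.** Let $E(\sigma)=\sum_i\sigma_i\hat a_i(e^{\delta_i-\bar\delta}-1)$. The true imbalance is $e^{\bar\delta}(I+E)$, and
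$$E(\sigma)^2\lesssim M^2V\lesssim B,\qquad |E(\sigma)-E(\hat\sigma)|\lesssim j(\sigma)|\beta|+M\sqrt v\lesssim j(\sigma)|\beta|+B.$$
Let $Y=(I+E)^2$, with minimizer $\sigma^*$. For two rows, $\Phi=-\log(1-z_1^2)$ with $|z_1|\le1-e^{-2}$. Thus $M^2\ell(\sigma,a)\lesssim Y(\sigma)-Y(\sigma^*)$. We also have the identity
$$Y(\sigma)-Y(\hat\sigma)=2I_0\bigl[\gamma(\sigma)+E(\sigma)-E(\hat\sigma)\bigr]+\bigl(\gamma(\sigma)+E(\sigma)\bigr)^2-E(\hat\sigma)^2.\tag{9}$$

**Cost of $\hat\sigma$.** Evaluate $j,\gamma,\pi$ at $\sigma^*$. By (9),
$$Y(\hat\sigma)-Y(\sigma^*)\le2I_0(Cj|\beta|-\gamma)+CB.$$
This is $\lesssim B$ if $\gamma\ge Cj|\beta|$ or $j|\beta|\le s$. Otherwise $\pi\gtrsim s/(j|\beta|)$, and Lemma D.1 gives $\phi+1/M\gtrsim I_0s/(M|\beta|)$. Then, by (8),
$$I_0j|\beta|\le I_0M|\beta|\lesssim M^2\beta^2(\phi+1/M)/s\lesssim B.$$

**Cost of exploration.** Evaluate $j,\gamma,\pi$ at $\sigma^\circ$. By (9) and $\gamma\le3$,
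$$\pi\,[Y(\sigma^\circ)-Y(\hat\sigma)]\lesssim\pi\gamma+\pi I_0j|\beta|+B.$$
Here $\pi\gamma\le s$. Lemma D.1 gives $\pi I_0j/M\lesssim\min\{1,\phi+1/M\}\le\sqrt{\phi+1/M}$. By (8), the middle term is $\lesssim M\sqrt{\bar Q}\le B$.

Summing over rounds and using Lemma 3.2 gives $M^2\mathcal L(T)\lesssim sT+M^2D/s=2sT$. This completes the proof of Theorem 4.2. ∎

## E Proof of Theorem 5.1

**Lower bound.** Add $N-KM$ items with feature $-e_0$ to the instances of Appendix B.3. Their utility is $-1/2$, while every original item has utility at least $-1/16$. The instances are therefore $\Delta$-separated.

If a cascade $S$ contains added items, let $\bar S$ replace them with unused original items by a fixed rule. Then $\ell(S,a^u)\ge\ell(\bar S,a^u)+c/M$. Set $\xi(S)=\xi(\bar S)$ and $\mu(S)=1$. All three properties of Lemma 4.3 remain valid, so Appendix B.3 applies unchanged.

**Upper bound.** Start with $\Sigma=I_d$, and let $w=c_2\Delta^2/(MD)$ for a small constant $c_2$. Let $\tilde\theta$ maximize over $\Theta$ the likelihood of the first-row outcomes in past *test rounds*. The policy acts as follows.

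- If some difference $z=x_{ti}-x_{tj}$ has $z^\top\Sigma^{-1}z>w$, the round is a test. Put $i$ and $j$ in the first row and add $zz^\top$ to $\Sigma$.
- Otherwise, pass the best $KM$ items under $\tilde\theta$ to the policy of Theorem 4.2, which runs only on such rounds.

After $n$ tests, $(1+w)^n\le\det\Sigma\le(1+4T)^d$. So there are $\mathcal O(MD^2/\Delta^2)$ tests, each costing at most $2K$.

Form $\Lambda_t$ and $h_t$ as in Appendix C.2, using test rounds only. For each $\theta$, the process $\Lambda_t(\theta)\exp\bigl(\sum_{\tau\le t}h_\tau(\theta)\bigr)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ it stays below $T|\Theta|$ for all $t$ and all $\theta\in\Theta$.

Since $\Lambda_t(\tilde\theta)\ge1/e$, on this event $\sum_{\tau\le t}h_\tau(\tilde\theta)\lesssim D$ at all times. Now (6) and $\operatorname{Var}_A(\delta)\ge(\delta_i-\delta_j)^2/(2M)$ give $\|\tilde\theta-\theta^*\|_\Sigma^2\lesssim MD$. For small $c_2$, every utility difference in a non-test round is therefore estimated with error below $\Delta$. The correct $KM$ items are then passed on.

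The failure event contributes at most $2K$ in expectation. The regret of grouping the passed items is $\mathcal O(K\rho T/M^2)$, because the upper bound in Theorem 4.2 allows adaptively chosen features. ∎

## F Limitations

The results are statistical. The learning policies use a net and solve partition problems exactly, so we make no claim about running time. We do not treat horizons below $\max\{d^3,T_0\}$, and we have not optimized the constants or the additive term in Theorem 5.1. The dependence on $K$ is sharp for log-regret, but the two sides of (1) can differ by a factor of up to $e^{2K}$.
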